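# Cost Blind Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost aware best arm identification (Kanarios, Zhang and Ying, 2024) seeks the arm with the largest mean reward at the smallest cumulative cost. We ask how much is lost by a policy that never looks at the costs. Consider $K$ Gaussian arms and confidence $\delta\to0$, with $\log K/\log(1/\delta)\to\kappa$. We show that the best ratio to the cost aware lower bound that can be guaranteed with high probability is exactly

$$\rho^*(\kappa)=\max\{1+s_\kappa^2,\ 1+\kappa\},\qquad\text{where } s_\kappa\ge1 \text{ solves } (1+s^2)(s-1)^2=\kappa .$$

The price is $2$ for few arms, rises like $2+\sqrt{2\kappa}$, and equals $1+\kappa$ beyond a transition at $\kappa_0\approx3.55$. An algorithm called *Nominate, Audit, Challenge* ($\mathsf{NAC}$) attains it for all cost distributions at once, and no policy that observes the costs has a better worst case. For expected cost we obtain the same constant when $\kappa=0$ or $\kappa\ge\kappa_0$, and nearby bounds in between.

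## 1 Introduction

In cost aware best arm identification (CABAI), each pull returns a reward and a cost. Kanarios et al. (2024) proved that identifying the best arm costs about $T^*\log(1/\delta)$ or more, for an explicit instance dependent constant $T^*$. Their algorithm $\mathsf{CTAS}$ attains this bound on each fixed instance as $\delta\to0$. They also proposed the simpler Chernoff Overlap algorithm ($\mathsf{CO}$), which pulls arm $a$ at a rate proportional to $1/\sqrt{c_a}$, where $c_a$ is its mean cost.

Both algorithms rely on a usable cost signal. However, bills may arrive after the experiment ends, and costs may be dominated by rare failures that are never seen during testing.

Ignoring costs can be expensive, but so can using them. Take one arm with mean $1$ and cost $1$, and $m$ arms with mean $0$ and cost $1/m$. Track and Stop (Garivier and Kaufmann, 2016), which ignores costs, gives the best arm $\sqrt m$ times as many pulls as each rival. $\mathsf{CO}$ gives it $\sqrt m$ times fewer. Both lose a factor of about $\sqrt m/4$, while equal allocation is optimal.

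**Cost Blind Best Arm Identification:** We call a policy *blind* if its decisions depend only on rewards and internal randomness. We ask three questions. (1) How close to $T^*\log(1/\delta)$ can one blind policy stay for all costs simultaneously? (2) How does the answer depend on the number of arms? (3) Does observing the costs improve this guarantee?

**Our Contributions:** We prove a lower bound for all policies (Theorem 1) and match it with a blind one (Theorem 2). The first branch of $\rho^*$ comes from a runner-up that hides among the lucky poor arms. The second comes from the need to single out one arm among $K$. Table 1 lists some values. We also show that the worst-case suboptimality of $\mathsf{CO}$ is $\Theta(\sqrt K)$ for Gaussian arms (Proposition 2), a gap that Kanarios et al. left open.

| $\kappa$ | 0 | 0.1 | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|---|
| $\rho^*(\kappa)$ | 2 | 2.45 | 2.99 | 3.38 | 3.93 | 4.35 | 5 |
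| $\underline\rho(\kappa)$ | 2 | 2.34 | 2.74 | 3.06 | 3.62 | 4.20 | 5 |

*Table 1: The high probability price is exactly $\rho^*$. The price in expectation lies between $\underline\rho$, defined in Theorem 1, and $\rho^*$.*

### 1.1 Related Work

**BAI with Costs:** Qin and Russo (2024) show that costs affect the optimal allocation only through the share of the best arm. Wu et al. (2025) allow zero costs and pairwise tasks. Both fix the instance and use the costs. Russo (2016) shows that giving the best arm half of the pulls loses at most a factor $2$ under equal costs. For fixed $K$, our upper bound of $2$ is essentially what uniform racing gives (Even-Dar et al., 2006; Garivier and Kaufmann, 2016). For growing $K$, the usual union bound calculation for racing gives $(\sqrt{2+2\kappa}+\sqrt\kappa)^2$, which is $9$ at $\kappa=1$.

**Pulls of Individual Arms:** The closest work is Simchowitz et al. (2017). They show that the best arm needs order $\Delta^{-2}\log(K/\delta)$ pulls when all gaps equal $\Delta$. Our bound $1+\kappa$ is the sharp form of this fact. To our knowledge, the branch $1+s_\kappa^2$ and an algorithm matching either branch for $\kappa>0$ are new. The resolutions of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026) determine the total number of pulls up to constants. Blindness requires control of every arm separately, and we obtain the leading constant.

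**Multiplicity and Sparse Detection:** Standard stopping rules put $\log K$ into every pairwise threshold (Kaufmann and Koolen, 2021; de Heide, 2026). We move it into a separate randomized test. That test uses the familiar fact that a random subset hits the top quantile (Aziz et al., 2018). Our nomination step is a variant of lil'UCB (Jamieson et al., 2014), and the separation of search from verification follows Karnin (2016). The lower bound uses the Gaussian detection boundary (Ingster, 1997; Donoho and Jin, 2004).

## 2 Preliminaries

There are $K\ge2$ arms and $\delta\le1/e$. Write $L=\log(1/\delta)$ and $\Lambda=\log(K/\delta)$.

**Assumption 1 (Gaussian Rewards).** Arm $a$ has $\mathcal N(\mu_a,1)$ rewards, and the best arm is unique.

**Assumption 2 (Positive Costs).** The costs of arm $a$ are i.i.d. with mean $c_a$ and are independent of the rewards. They lie in $[\ell,1]$ for some $\ell>0$, which may be arbitrarily small.

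In the analysis we order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, unless an instance is given explicitly. Let $\Delta_a=\mu_1-\mu_a$ for $a\ne1$, and let $\Delta_1=\Delta$ be the smallest of these gaps. We view the rewards as a table with one row per arm, and $\hat\mu_{a,k}$ is the mean of the first $k$ entries of row $a$.

**Problem Formulation:** A policy is $\delta$-PAC if, on every instance, it stops at an almost surely finite time $\tau$ and its answer $\hat a$ is wrong with probability at most $\delta$. Let $N_a$ be the final number of pulls of arm $a$ and $J$ the cumulative cost. Put $\bar J=\sum_a c_aN_a$. Then $\bar J=J$ for deterministic costs, and $\mathbb E\bar J=\mathbb EJ$ by Wald's identity.

Theorem 1 of Kanarios et al. gives $\mathbb EJ\ge(1-o(1))T^*L$ for every $\delta$-PAC policy. For Gaussian arms their constant is

$$T^*=\min\Big\{\sum_a c_an_a:\ n_a>0,\ \ \frac1{n_1}+\frac1{n_b}\le\frac{\Delta_b^2}{2}\ \text{ for all } b\neq1\Big\}.\tag{1}$$

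Every feasible point has $n_a\ge2/\Delta_a^2$ for all $a$, so

$$T^*\ge\sum_a 2c_a/\Delta_a^2.\tag{2}$$

**Definition 1.** An instance is *admissible* if all its gaps lie in $[1/L,1]$. The ratio $\mathrm{CR}(\pi)$ of a policy $\pi$ is the least $\rho$ such that $\mathbb P(\bar J\le\rho T^*L)\ge2/3$ on every admissible instance. The ratio $\mathrm{CR}_{\mathbb E}(\pi)$ is the supremum of $\mathbb EJ/(T^*L)$ over admissible instances.

The proofs work with any probability in $(1/2,1)$ in place of $2/3$. They also work with any $\Delta_{\min}\le1/2$ satisfying $\log(1/\Delta_{\min})=o(L)$ in place of $1/L$. Some lower limit on the gaps is necessary (Farrell, 1964).

Except in Proposition 2, limits are taken as $\delta\to0$ with $K=K(\delta)$ and $\log K/L\to\kappa\in[0,\infty)$. This includes fixed $K$.

## 3 Lower Bound

**Theorem 1.** *Any $\delta$-PAC policies $\pi_\delta$, blind or not, satisfy*

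$$\liminf\mathrm{CR}(\pi_\delta)\ge\rho^*(\kappa),\qquad \liminf\mathrm{CR}_{\mathbb E}(\pi_\delta)\ge\underline\rho(\kappa),$$

*where*

$$\underline\rho(\kappa)=\max\Big\{2,\ 1+\kappa,\ \sup_{1<s\le2}\min\Big(1+s^2,\ \frac{s^2(1+\kappa)+\kappa/(s-1)^2}{1+s^2}\Big)\Big\}.$$

The proof is in Appendix A. Both functions equal $2$ at $\kappa=0$. Both equal $1+\kappa$ for $\kappa\ge\kappa_0$, where $\kappa_0\approx3.55$ solves $\kappa^{-1/2}+(1+\kappa)^{-1/2}=1$. Both are $2+\Theta(\sqrt\kappa)$ as $\kappa\to0$.

**The Hidden Runner-Up:** Any one arm may carry almost all of the cost. A ratio of $\rho$ therefore limits every arm to about $2\rho L/\Delta_a^2$ pulls. Start from means $(1,0,\dots,0)$ and raise one random rival until its gap is $1/s$. If $\rho<\kappa/(s-1)^2$, its allowance of pulls is too small to tell it from the luckiest ordinary rival. The policy then gives the best arm only $2\rho L$ pulls, as if nothing had changed. Separating the top two arms under these limits forces $\rho\ge1+s^2$. The two conditions meet at $s=s_\kappa$.

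**Why Observing Costs Does Not Help:** An arm can be expensive only because of events too rare to occur during the experiment. Our construction does this with $\ell=1/(KL^4)$. It is consistent with the optimality of $\mathsf{CTAS}$ on fixed instances, and it shows that such optimality cannot be uniform in the cost distributions, even for two arms. For blind policies only the mean costs matter, so deterministic costs suffice.

## 4 Asymptotically Optimal Blind Algorithm

Let $r(x,k)=\sqrt{2x/k}$, and set

$$\rho=\rho^*(\log K/L),\qquad \beta=\rho L,\qquad q=\min\{\rho-1,4\},\qquad M=\lceil\Lambda\rceil .$$

To *read* $\hat\mu_{a,k}$ means to pull arm $a$ until it has at least $k$ pulls in total. Samples are reused across steps and rounds.

> **Algorithm 1: Nominate, Audit, Challenge ($\mathsf{NAC}$)**
>
> For $n=1,2,\dots$, with $\gamma=\gamma_n=5\log(2n\Lambda)$:
>
> 1. **Nominate.** Set $k_a=1$ for all $a$. Select an arm $a$ maximizing $\hat\mu_{a,k_a}+r(\gamma,k_a)$. If $k_a<n$, increase $k_a$ by one and select again. Otherwise set $\hat a_n=a$ and $\theta=\hat\mu_{a,n}$.
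> 2. **Audit.** Put each arm in $S_n$ independently with probability $e^{-\gamma}$. Go to the next round unless every $b\in S_n\setminus\{\hat a_n\}$ satisfies
> $$\theta-\hat\mu_{b,Mn}\ge r(\Lambda+\gamma,n)+r(\Lambda+\gamma,Mn).$$
> 3. **Challenge.** For each $b\ne\hat a_n$, read $\hat\mu_{b,k}$ for $k=1,\dots,\lfloor qn\rfloor$, halting as soon as
> $$\theta-\hat\mu_{b,k}\ge r(\beta+20\gamma,k).$$
> If every $b\neq\hat a_n$ meets this condition, stop and return $\hat a_n$.

**Sampling Rule:** A typical rival is read about $2\beta/\Delta_b^2$ times. A lucky rival may be read up to $q$ times as often as the nominee. This spares the best arm from keeping pace with the luckiest of $K-1$ rivals, while each particular rival is rarely lucky. Audited arms are read heavily, but each arm is rarely audited.

**Stopping Rule and Decision Rule:** The audit certifies that the nominee is among the top $\mathrm{poly}(n,\Lambda)$ arms. The challenge then needs a union bound over these arms only. The audit also prevents a clearly inferior nominee from forcing the best arm through a long challenge.

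**Proposition 1 ($\delta$-PAC).** *$\mathsf{NAC}$ is blind and $\delta$-PAC.*

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $K\ge2$, all $\delta\le1/e$, and all instances with gaps at most $1$. With*

$$\Phi=\Big(\sqrt{\rho L}+C\sqrt{\log(2\Lambda/\Delta)}\Big)^2,$$

*$\mathsf{NAC}$ satisfies $\mathbb E\,(N_a-2\Phi/\Delta_a^2)^+\le1$ for every arm $a$. Consequently, for all cost distributions and all $y>0$,*

$$\mathbb EJ\le(\Phi+\tfrac12)\,T^*,\qquad \mathbb P\big(\bar J>(\Phi+y)T^*\big)\le\frac1{2y}.$$

The proofs are in Appendices D and B. Since $\Phi/L\to\rho^*(\kappa)$ uniformly over admissible instances, Theorems 1 and 2 give the main result.

**Corollary 1 (The Price of Blindness).** *Take infima either over all $\delta$-PAC policies or over the blind ones. In both cases $\inf_\pi\mathrm{CR}(\pi)\to\rho^*(\kappa)$, and every limit point of $\inf_\pi\mathrm{CR}_{\mathbb E}(\pi)$ lies in $[\underline\rho(\kappa),\rho^*(\kappa)]$.*

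## 5 The Square-Root Rule with Many Arms

$\mathsf{CO}$ pulls the active arm minimizing $\sqrt{c_a}N_a$. It eliminates an arm at time $t$ when the Chernoff statistic between that arm and the empirical best arm exceeds $\log(Bt^\alpha/\delta)$, for constants $B$ and $\alpha$.

**Proposition 2.** *Fix $K=m+1$. On every instance with deterministic costs, $J/(T^*L)$ under $\mathsf{CO}$ converges almost surely as $\delta\to0$, to a limit of at most $(3+\sqrt m)/2$. For means $(1,0,\dots,0)$ and costs $(1,1/m,\dots,1/m)$, the limit is $(1+\sqrt m)^2/(4\sqrt m)$.*

The proof is in Appendix C. For fixed $K$ the ratio of $\mathsf{NAC}$ tends to $2$, so with many arms a blind policy has a far better worst case than $\mathsf{CO}$.

## 6 Conclusion

We determined the high probability price of ignoring costs for Gaussian arms, and showed that it is also the best uniform guarantee for policies that observe costs. We did not determine the exact price in expectation for $0<\kappa<\kappa_0$, where randomizing the allocation may help. Other exponential families and a fixed lower bound $\ell$ also remain open. The constants in $\mathsf{NAC}$ were chosen to keep the proof short, and we report no experiments.

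## A Proof of the Lower Bound

Relabeling the arms uniformly at random preserves the $\delta$-PAC property and increases neither ratio. We therefore assume that $\pi$ is symmetric. Let $\pi^0$ be the policy that runs $\pi$ while reporting the cost $\ell=1/(KL^4)$ for every pull. It is blind, symmetric and $\delta$-PAC. All $o(1)$ terms below are uniform in $\pi$.

### A.1 Change of Measure

For any mean vector $\lambda$, possibly with ties, and any maximizer $b$ of $\lambda$, the policy $\pi^0$ satisfies

$$\mathbb P_\lambda(\tau<\infty,\ \hat a\ne b)\le\delta.\tag{3}$$

Indeed, the bound holds when $\lambda_b$ is raised slightly, and $\mathbb P_\lambda(\tau\le t,\hat a\ne b)$ is continuous in $\lambda$ for each $t$.

The next lemma is a pathwise form of the standard change of measure.

**Lemma 1.** *Run $\pi^0$ on an instance $\mu$ with best arm $1$. Suppose that $\mathbb P_\lambda(\tau<\infty,\hat a=1)\le e^{-D}$, and let $I=\frac12\sum_aN_a(\mu_a-\lambda_a)^2$. Then for $\eta\in(0,1)$,*

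$$\mathbb P_\mu\big(I\le(1-\eta)D\big)\le\delta+e^{-\eta D/2}+e^{-\eta^2D/16}.$$

*Proof.* Let $A_t$ and $R_t$ be the arm and reward at time $t$. The log-likelihood ratio of $\mu$ to $\lambda$ at time $\tau$ is $I+W$, where $W=\sum_{t\le\tau}(\mu_{A_t}-\lambda_{A_t})(R_t-\mu_{A_t})$. Optional stopping gives $\mathbb E_\mu e^{hW-h^2I}\le1$ for every $h$. Taking $h=\eta/4$,

$$\mathbb P_\mu(I\le D,\ W>\eta D/2)\le e^{-\eta^2D/16}.$$

On the event $\{\hat a=1,\ I\le(1-\eta)D,\ W\le\eta D/2\}$ the likelihood ratio is at most $e^{(1-\eta/2)D}$. This event therefore has $\mathbb P_\mu$-probability at most $e^{-\eta D/2}$. Finally, $\mathbb P_\mu(\hat a\ne1)\le\delta$. ∎

### A.2 The Hidden Runner-Up

Fix $\eta\in(0,1/2)$ and $s\in[1,2]$, with $s=1$ if $\kappa=0$. When $s=1$, interpret $\kappa/(s-1)^2$ as $\infty$. Let $\mu=(1,0,\dots,0)$, and let $\mu^j$ be $\mu$ with coordinate $j$ raised to $d=1-1/s$. Let $U$ be uniform on $\{2,\dots,K\}$.

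**Lemma 2.** *The runs of $\pi^0$ on $\mu$ and on $\mu^U$ can be coupled as follows. Let $x=N_1/(2L)$ in the first run and $z=N_U/(2s^2L)$ in the second. With probability $1-o(1)$,*

$$x\ge(1-2\eta)(1+\kappa),\tag{4}$$

$$z\ge(1-2\eta)\frac{\kappa}{(s-1)^2}\quad\text{or}\quad s^2x+z\ge(1-2\eta)(1+s^2)^2.\tag{5}$$

*Proof.* **The first run.** At $\lambda=0$, (3) and symmetry give $\mathbb P_\lambda(\tau<\infty,\hat a=1)\le\delta/(K-1)$. Apply Lemma 1 with $D=L+\log(K-1)$ and $I=N_1/2$. This gives (4).

**The second run.** Given $U=j$, obtain $\lambda$ from $\mu^j$ by moving arms $1$ and $j$ to the common value $1-s/(1+s^2)$. Arm $j$ maximizes $\lambda$, so by (3) Lemma 1 applies with $D=L$. Write $x'=N_1/(2L)$ in this run. Arms $1$ and $j$ move by $s/(1+s^2)$ and $1/(s(1+s^2))$ respectively, so $I=L(s^2x'+z)/(1+s^2)^2$. Hence, with probability $1-o(1)$,

$$s^2x'+z\ge(1-\eta)(1+s^2)^2.\tag{6}$$

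If $s=1$, take the two runs to be identical, and (5) follows.

**The coupling for $s>1$.** Here $\kappa>0$, so $K\to\infty$. Let $k_0=\lfloor2(1-\eta)\log K/d^2\rfloor$. Draw a reward table $X'$ from $\mu^U$. Form $X''$ by subtracting $d$ from the entries of row $U$ after the first $k_0$. The density of the law of $X''$ with respect to the law of a table $X$ drawn from $\mu$ is

$$\bar Y=\frac1{K-1}\sum_{j\ge2}Y_j,\qquad Y_j=\exp\Big(d\sum_{k\le k_0}X_{j,k}-\frac{\sigma^2}2\Big),\qquad \sigma^2=k_0d^2\le2(1-\eta)\log K.$$

Under $\mu$, the $Y_j$ are i.i.d. with mean $1$. Truncate them at $H=K^{1-\eta/2}$. The discarded part has mean

$$\mathbb E\big[Y_j\mathbf 1\{Y_j>H\}\big]=\mathbb P\big(\mathcal N(\sigma^2/2,\sigma^2)>\log H\big)\le K^{-\eta^2/16}.$$

The average of the variables $Y_j\mathbf 1\{Y_j\le H\}$ has variance at most $H/(K-1)\to0$. Thus $\mathbb E|\bar Y-1|\to0$, and we can couple the tables so that $X=X''$ with probability $1-o(1)$.

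Run the policy on $X$ and on $X'$ with the same internal randomness. If $X=X''$ and $N_U\le k_0$ in the second run, the runs coincide. Then $x=x'$, and (6) gives the second alternative in (5). If instead $N_U>k_0$, then $z>(1-\eta)\log K/(L(s-1)^2)$, which gives the first alternative for small $\delta$. ∎

### A.3 From Pull Counts to Costs

Let $t=\lceil L^{3/2}\rceil$.

**Lemma 3.** *Take any mean vector with gaps in $[1/2,1]$ and any arm $a$. Let $y=\Delta_a^2\min\{N_a,t\}/(2L)$ in a run of $\pi^0$. Then*

$$\mathbb P\big(y\le(1+o(1))\,\mathrm{CR}(\pi)\big)\ge\tfrac23-o(1),\qquad \mathbb Ey\le(1+o(1))\,\mathrm{CR}_{\mathbb E}(\pi).$$

*Proof.* Let arm $a$ cost $1$ with probability $L^{-2}$ and $\ell$ otherwise. Let every other arm always cost $\ell$. For small $\delta$ this instance is admissible.

The point with $n_a=2(1+1/L)/\Delta_a^2$ and $n_b=2(1+L)/\Delta^2$ for $b\ne a$ is feasible in (1). Since $c_a\ge L^{-2}$ and $K\ell=L^{-4}$,

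$$T^*\le\frac{2c_a(1+1/L)}{\Delta_a^2}+8K\ell(1+L)=(1+o(1))\frac{2c_a}{\Delta_a^2}.$$

Run $\pi$ and $\pi^0$ with the same rewards and internal randomness. Let $F$ be the event that the first $t$ costs of arm $a$ all equal $\ell$. It is independent of $y$, and $\mathbb P(F)\ge1-t/L^2=1-o(1)$.

On $F$, the two runs agree until they stop or arm $a$ has been pulled $t$ times. So on $F$ the run of $\pi$ has $\bar J\ge c_aN_a\ge(1-o(1))\,y\,T^*L$. Both claims follow. ∎

### A.4 Proof of Theorem 1

Truncate the counts defining $x$ and $z$ at $t$. Since $t/L\to\infty$, (4) and (5) still hold. Lemma 3 applies to $x$, using arm $1$ of $\mu$. By symmetry it also applies to $z$, using arm $2$ of $\mu^2$.

**High probability.** Suppose $\mathrm{CR}(\pi_\delta)\to\rho<\infty$ along a subsequence. Each of the events $x\le\rho+o(1)$ and $z\le\rho+o(1)$ has probability at least $2/3-o(1)$. So both hold together with (4) and (5) with positive probability. Letting $\delta\to0$ and then $\eta\to0$,

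$$\rho\ge1+\kappa,\qquad \rho\ge\min\Big\{\frac{\kappa}{(s-1)^2},\ 1+s^2\Big\}.$$

If $s_\kappa\le2$, take $s=s_\kappa$ to get $\rho\ge1+s_\kappa^2$. If $s_\kappa>2$, then $\kappa>1+s_\kappa^2$ and the first inequality suffices.

**Expectation.** Suppose $\mathrm{CR}_{\mathbb E}(\pi_\delta)\to\rho<\infty$ along a subsequence. Then (4) gives $\rho\ge1+\kappa$. By (4) and (5), with probability $1-o(1)$,

$$s^2x+z\ge(1-2\eta)\min\Big\{(1+s^2)^2,\ s^2(1+\kappa)+\frac{\kappa}{(s-1)^2}\Big\}.$$

The left side is nonnegative and has mean at most $(1+s^2)\rho+o(1)$. The choice $s=1$ gives $\rho\ge2$. For $\kappa>0$, the choices $s\in(1,2]$ give the last term of $\underline\rho$. For $\kappa=0$ that term is below $2$. ∎

## B Cost Upper Bound for $\mathsf{NAC}$

### B.1 Parameters and Good Events

We have $1\le q\le4$ and

$$\Lambda\le\beta\le5\Lambda,\qquad \beta\ge(1+q)L,\qquad \sqrt\beta+\sqrt{\log K}\le\sqrt{q\beta}.\tag{7}$$

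To check these, write $\kappa'=\log K/L$. The first follows from $1+\kappa'\le\rho\le\max\{5,1+\kappa'\}$, and the second from $q\le\rho-1$. For the third, $\rho\ge1+s_{\kappa'}^2$ gives $\kappa'\le\rho(\sqrt{\rho-1}-1)^2$, which covers $q=\rho-1$. The bound $\kappa'\le\rho$ covers $q=4$.

Draw all the sets $S_n$ in advance, independently of the rewards. Fix a round $n$, and write

$$\gamma=\gamma_n,\qquad u=r(\gamma,n),\qquad m=\lceil(\Lambda+\gamma)e^\gamma\rceil .$$

Since $\Lambda\ge1+\log2$, we have $\gamma\ge6$, $M\ge2$, $4n\le e^\gamma$ and $m\le e^{2\gamma}$. We repeatedly use the Gaussian bound $\mathbb P(|\hat\mu_{a,k}-\mu_a|\ge r(x,k))\le e^{-x}$.

Let $\mathcal H_n$ be the event on which both of the following hold:

- $|\hat\mu_{a,k}-\mu_a|<r(\Lambda+\gamma,k)$ for all arms $a$ and $k\in\{n,Mn\}$.
- If $K>m$, then $S_n$ contains one of the arms $1,\dots,m$.

**Lemma 4.** *We have $\mathbb P(\mathcal H_n^c)\le3\delta e^{-\gamma}$. On $\mathcal H_n$, a nominee that passes the audit satisfies $\hat a_n\le m$.*

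*Proof.* The failure probability is at most $2Ke^{-\Lambda-\gamma}+(1-e^{-\gamma})^m\le3\delta e^{-\gamma}$. If $\hat a_n>m$, some $b\in S_n$ has $b\le m$, and so $\mu_b\ge\mu_{\hat a_n}$. The deviation bounds then contradict the audit inequality for $b$. ∎

Let $\mathcal G_n$ be the intersection of $\mathcal H_n$ with the following events:

- **(G1)** $\hat\mu_{1,k}\ge\mu_1-r(\gamma,k)$ for all $k\le n$.
- **(G2)** $\hat\mu_{a,n}\le\mu_a+r(3\gamma,n)$ for all arms $a\le m$.
- **(G3)** $\hat\mu_{a,k}\le\mu_a+r(\log K+\gamma,k)$ for all arms $a$, at $k=\lfloor qn\rfloor$.

Let $\mathcal G_{n,b}$ require in addition that $b\notin S_n$ and that $\hat\mu_{b,k}\le\mu_b+r(\gamma,k)$ for all $k\le4n$. A union bound gives

$$\mathbb P(\mathcal G_{n,b}^c)\le(3\delta+n+1+1+1+4n)e^{-\gamma}\le10ne^{-\gamma_n}.\tag{8}$$

On (G1), the index of arm $1$ in Step 1 is always at least $\mu_1$. So every selected index is at least $\mu_1$, and in particular

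$$\theta\ge\mu_1-u.\tag{9}$$

### B.2 Stopping and Pull Counts

**Lemma 5.** *Suppose $r(\beta,n)+7u\le\min\{\Delta,1\}$. On $\mathcal G_n$, the algorithm stops no later than round $n$.*

*Proof.* Suppose round $n$ is played. For $a\ne1$, the event $\mathcal H_n$ and (7) give

$$\hat\mu_{a,n}<\mu_1-\Delta+r(\beta,n)+u\le\mu_1-6u.$$

By (9), the nominee is arm $1$.

Next, $(\Lambda+\gamma)/M\le\gamma$ gives $r(\Lambda+\gamma,Mn)\le u$. The left side of each audit inequality is thus at least $\Delta-2u$, and the right side is at most $r(\beta,n)+2u$. The audit is passed.

Finally, let $k=\lfloor qn\rfloor$, so that $k\ge n$ and $qn/k\le1+1/n$. By (7),

$$r(\beta+20\gamma,k)+r(\log K+\gamma,k)\le r(\beta,n)\sqrt{1+1/n}+(\sqrt{20}+1)u\le r(\beta,n)+6u.$$

The last step uses $r(\beta,n)\le1$ and $1/n\le u$. By (9) and (G3), every $b\ne1$ satisfies

$$\theta-\hat\mu_{b,k}\ge\Delta-u-r(\log K+\gamma,k)\ge r(\beta+20\gamma,k).$$

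So every challenge succeeds. ∎

**Lemma 6.** *On $\mathcal G_{n,b}$, round $n$ reads at most $1+2(\sqrt\beta+8\sqrt\gamma)^2/\Delta_b^2$ samples of arm $b$ if $b\ne1$. If $b=1$, it reads at most $\max\{n,\,60\gamma/\Delta^2\}$ samples.*

*Proof.* Arm $b$ is not audited, so only Steps 1 and 3 matter.

Let $b\ne1$. Step 1 reads beyond sample $k$ only if the index of $b$ at $k$ is at least $\mu_1$. This implies $\Delta_b\le2r(\gamma,k)$, that is, $k\le8\gamma/\Delta_b^2$.

In Step 3 we have $k\le4n$, so $u\le2r(\gamma,k)$. By (9), reading beyond sample $k$ requires

$$\Delta_b-3r(\gamma,k)\le\theta-\hat\mu_{b,k}<r(\beta+20\gamma,k).$$

Since $\sqrt{20}+3<8$, this gives $k<2(\sqrt\beta+8\sqrt\gamma)^2/\Delta_b^2$.

Now let $b=1$. Step 1 reads at most $n$ samples. Step 3 reads arm $1$ only if some nominee $a\ne1$ has passed the audit. Then $a\le m$ by Lemma 4, so (9) and (G2) give $\Delta\le(1+\sqrt3)u$. Hence $n\le15\gamma/\Delta^2$, and Step 3 reads at most $4n\le60\gamma/\Delta^2$ samples. ∎

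### B.3 Proof of Theorem 2

Let $n^*$ be the first $n$ with $r(\beta,n)+7r(\gamma_n,n)\le\Delta$, and let $\Gamma=\gamma_{n^*}$. The inequality persists for $n\ge n^*$ because $\gamma_n/n$ decreases. By minimality,

$$n^*\le1+2(\sqrt\beta+7\sqrt\Gamma)^2/\Delta^2 .$$

Since $\beta\le5\Lambda$, the defining inequality holds at $n=\lceil C_1(\Lambda/\Delta^2)^2\rceil$ for a large absolute constant $C_1$. Thus $\Gamma\le C_2\log(2\Lambda/\Delta)$ for an absolute constant $C_2$. As $\Delta_a\le1$, we can choose $C$ so that

$$B_a:=1+2(\sqrt\beta+8\sqrt\Gamma)^2/\Delta_a^2\le2\Phi/\Delta_a^2 .$$

Samples are reused, so $N_a$ is the largest number of samples of arm $a$ read in any one round. Round $n$ reads at most $\max\{M,4\}\,n\le3\Lambda n$ samples of each arm.

Suppose round $n$ reads more than $B_a$ samples of arm $a$. If $n\le n^*$, then $\mathcal G_{n,a}$ fails, by Lemma 6. If $n>n^*$, then $\mathcal G_{n-1}$ fails by Lemma 5, and so does $\mathcal G_{n-1,a}$. Therefore

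$$(N_a-B_a)^+\le\sum_{n\ge1}3\Lambda(n+1)\,\mathbf 1\{\mathcal G_{n,a}^c\}.$$

By (8),

$$\mathbb E(N_a-B_a)^+\le\sum_{n\ge1}\frac{60\Lambda n^2}{(2n\Lambda)^5}=\frac{60\,\zeta(3)}{32\Lambda^4}<1 .$$

This proves the bound for each arm. Using (2) twice,

$$\mathbb E(\bar J-\Phi T^*)^+\le\sum_ac_a\,\mathbb E\big(N_a-2\Phi/\Delta_a^2\big)^+\le\sum_ac_a\le T^*/2 .$$

The two cost bounds follow from $\mathbb EJ=\mathbb E\bar J$ and Markov's inequality. ∎

## C Asymptotic Cost of Chernoff Overlap

*Proof of Proposition 2.* Put $w_a=\sqrt{c_a}$ and $h_a=2/\Delta_a^2$. Fix a reward table on which all sample means converge. As $\delta\to0$, the first elimination occurs only after all counts have grown without bound. For small $\delta$, arm $1$ is the empirical best arm from then on and is never eliminated.

The values $w_aN_a$ of the active arms differ by at most $1$. When they are near $v$, the Chernoff statistic between arm $1$ and an active arm $b$ is

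$$\frac{(\hat\mu_{1,N_1}-\hat\mu_{b,N_b})^2}{2(1/N_1+1/N_b)}=(1+o(1))\frac{v}{h_b(w_1+w_b)}.$$

The threshold is $L+O(\log v)$, so arm $b$ is eliminated at $v=(1+o(1))h_b(w_1+w_b)L$. Hence

$$\frac JL\to\sum_{b\ne1}w_bh_b(w_1+w_b)+w_1\max_{b\ne1}h_b(w_1+w_b).$$

Let $y_a=w_a\sqrt{h_a}$. Using $h_b\le h_1$, the Cauchy–Schwarz inequality and (2), this limit is at most

$$\sum_ay_a^2+y_1\Big(\sum_{b\ne1}y_b+\max_{b\ne1}y_b\Big)\le\frac{3+\sqrt m}2\sum_ay_a^2\le\frac{3+\sqrt m}2\,T^* .$$

On the stated instance the limit is $2(1+\sqrt m)^2/\sqrt m$, while (1) gives $T^*=8$. ∎

## D $\delta$-PAC Analysis for $\mathsf{NAC}$

*Proof of Proposition 1.* The algorithm never uses a cost, so it is blind. Each round is finite. On any instance, the hypothesis of Lemma 5 holds for all large $n$, and $\mathbb P(\mathcal G_n^c)\to0$ by (8). So the algorithm stops almost surely.

Suppose it returns $a\ne1$ in round $n$ and $\mathcal H_n$ holds. Then $a\le m$ by Lemma 4. Arm $1$ lost its challenge, so for some $k\le qn$,

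$$\hat\mu_{a,n}-\hat\mu_{1,k}\ge r(\beta+20\gamma,k).$$

For fixed $a$ and $k$, the left side is Gaussian with negative mean and variance $1/n+1/k\le(1+q)/k$. By (7), the probability of this event is at most

$$\exp\Big(-\frac{\beta+20\gamma}{1+q}\Big)\le\delta e^{-4\gamma}.$$

There are at most $4nm\le e^{3\gamma}$ pairs $(a,k)$. Adding $\mathbb P(\mathcal H_n^c)$ and summing over rounds, the probability of error is at most

$$4\delta\sum_{n\ge1}e^{-\gamma_n}=\frac{4\,\zeta(5)}{(2\Lambda)^5}\,\delta<\delta.\qquad∎$$
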